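# Phase-only beam shaping beyond the uncertainty principle: a sharp lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest $L^2$ error with which a phase mask can turn a given beam into a given intensity pattern. Gemmer, Venkataramani, Durfee and Moloney bounded the relative error below by $1-\sqrt{\beta/\pi}$, where $\beta/\pi$ is the space–bandwidth product. We prove a lower bound of order one that persists far beyond the range of the uncertainty principle. For a typical pattern of $M\le n^{1-\alpha}$ spots on a grid of $n$ cells, the squared error is asymptotically at least $2-\sqrt\pi$ whenever $\beta\ll Mn$. Energy concentration inequalities give nothing once $\beta\gg n$. Stationary phase and random phase constructions show that both the constant and the range are optimal. As an application, the number of features that can be freely prescribed in a target is $\beta^{1/2+o(1)}$, rather than of order $\beta$.

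**Keywords:** beam shaping; phase retrieval; uncertainty principle; random sets of frequencies.

## 1. Introduction

### 1.1. Physical background

A ring beam can be focused into a long, thin region on the optical axis. A radial phase mask controls the intensity along this region without absorbing light. Diffraction limits this control, since it imposes a smallest size on the features of the axial profile.

It is natural to ask whether every pattern whose features are much larger than this size can be produced accurately. We show that the answer is no. There is a second obstruction, caused by the fixed modulus of the input beam, and it acts at much larger scales.

### 1.2. Mathematical formulation

We use the model of Gemmer, Venkataramani, Durfee and Moloney [1]. A ring of radius $r_0$, width $W_0$ and wavenumber $k$ is aimed at an axial segment of length $W_T$ centered at distance $z_d$. In the variables $s=r^2$ and $\Omega=k/(2z)$, the Fresnel integral becomes a Fourier transform. One minimizes
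$$
I[\varphi]=\big\|G-|\mathcal F[ge^{i\varphi}]|\big\|_{2},\qquad \|G\|_2=\sqrt{2\pi}\,\|g\|_2,
$$
over measurable phases $\varphi$. The input $g\ge0$ and the target $G\ge0$ are supported in intervals whose lengths have product $2\beta$, where
$$
\beta=\frac{2kr_0W_0W_T}{4z_d^2-W_T^2}.
$$

We rescale as follows. Write $e(x)=e^{2\pi ix}$ and $\hat u(\xi)=\int u(x)e(-x\xi)\,dx$. From now on $g$ and $G$ are nonnegative unit vectors in $L^2(\mathbb R)$ that vanish outside $[0,1]$. Put
$$
B=\beta/\pi,\qquad g_B(x)=B^{-1/2}g(x/B),\qquad 
\mathcal E(f,G)=\inf_{|u|=f}\big\|G-|\hat u|\big\|_2 .
$$
The relative error $\inf I/\|G\|_2$ of the original problem equals $\mathcal E(g_B,G)$. The input shape $g$ is arbitrary but fixed throughout. We write $x\ll y$ when $x/y\to0$.

The main lower bound of [1, Theorem 2.6] reads
$$
\mathcal E(g_B,G)\ge1-\sqrt{\beta/\pi}.\tag{1.1}
$$
Its local versions in [1] detect features of $G$ whose width is of order $1/\beta$ or less.

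### 1.3. Connection with earlier work

Romero and Dickey [2] related beam shaping to the uncertainty principle. The best bound that depends only on $\beta$ follows from the work of Slepian, Pollak and Landau [3]. It is $\mathcal E^2\ge2-2\sqrt{\lambda_0}$, where $\lambda_0$ is the largest prolate spheroidal concentration eigenvalue, and it is exponentially small for large $\beta$. A further improvement must therefore use the profiles.

The inequalities of Donoho and Stark [4] and Donoho and Logan [5] do this for targets with sparse support. Like (1.1), they limit the energy that can be concentrated in a set. Such estimates cannot detect features much wider than $1/\beta$; see Remark 3.3. Recently Wen et al. [6] obtained asymptotically attained bounds for a different objective, the weakest spot intensity in a full lattice array.

Wyrowski [7] bounded the efficiency of a phase element by an $L^1$ norm, which must still be maximized over all phases assigned to the target. Random phases give the classical efficiency $\pi/4$ [8]. The corresponding $L^1$ constant $\sqrt\pi/2$ also occurs for lacunary series [9, 10]. We show that, asymptotically, *no* choice of phases does better for a typical sparse target, even one with $n^{1-\alpha}$ spots in $n$ cells. This may be compared with the theorems of Bourgain [11] and Talagrand [12] on the equivalence of norms for random sets of frequencies. We need an estimate in the opposite direction, namely an upper bound for $\|P\|_1/\|P\|_2$ that is strictly below one.

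On the constructive side, stationary phase designs appear in [1, 2] and their optimal transport extension in [13]. Rates for discrete chirps with a flat target are proved in [14]. Our upper bounds use these familiar chirps together with random phases. The new ingredient is the lower bound.

### 1.4. Organization of the paper and main results

In section 2 we prove the lower bound. Divide $[0,1]$ into $n$ equal cells. Suppose that $G$ is supported on $M\le n^{1-\alpha}$ of them, and that no cell carries more than a fraction $\mu$ of its energy. Theorem 2.6 states that, for large $n$, for all but a proportion $1/n$ of the choices of cells, and for every $\beta$,
$$
\mathcal E(g_B,G)^2\ \ge\ \max\left\{2-2\sqrt{\frac{\beta M}{\pi n}},\ \ 2-\sqrt\pi-\varepsilon-C\sqrt{\frac{\mu\beta}{n}}\right\}.\tag{1.2}
$$
The first entry is the elementary uncertainty bound. It holds for every choice of cells and every $M$, and with $M=n$ it implies (1.1). The second entry is the main result. For equal spots it replaces the necessary condition $\beta\gtrsim n$ for accurate shaping by $\beta\gtrsim Mn$.

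In section 3 we construct phases that give matching upper bounds.

In section 4 we combine the two. The optimal squared error has the following limits.

| Limit of $\mathcal E^2$ | $M$ random equal spots in $n$ cells | Worst target with $\lVert G'\rVert_2\le\nu$ |
|---|---|---|
| $2$ | $\beta\ll n$ | $\nu\gg\beta$ |
| $2-\sqrt\pi$ | $n\ll\beta\ll Mn$ | $\beta^{1/2+\varepsilon}\le\nu\ll\beta$ |
| $0$ | $\beta\gg Mn$ | $\nu\ll\beta^{1/2}$ |

Section 5 interprets these regimes and lists the cases left open.

## 2. Lower bounds obtained through Fourier analysis

### 2.1. Duality and the uncertainty principle

As in [1, Section 2.2], we may assign a free phase to the target. Plancherel's theorem then gives
$$
\mathcal E(f,G)=\inf\{\|u-v\|_2:\ |u|=f,\ |\hat v|=G\}.\tag{2.1}
$$
In particular, $\mathcal E$ is $1$-Lipschitz in each argument. For unit vectors $f$ and $G$, expanding the square gives
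$$
\mathcal E^2=2-2\eta,\qquad 
\eta(f,G)=\sup_{|u|=f}\int G|\hat u|=\sup_{|\hat v|=G}\int f|v|.\tag{2.2}
$$
The next lemma contains standard estimates of the type found in [4, 5].

**Lemma 2.1.** *If $G$ vanishes outside $S$, then*
$$
\eta(g_B,G)^2\le B|S|\qquad\text{and}\qquad \eta(g_B,G)^2\le 8B\sup_Q|S\cap Q|,
$$
*where $Q$ ranges over intervals of length $1/B$.*

*Proof.* Let $|u|=g_B$. We have $(\int G|\hat u|)^2\le\int_S|\hat u|^2$ and $|\hat u|\le\|u\|_1\le\sqrt B$. This proves the first bound.

For the second, translate $u$ so that it is supported in $[-B/2,B/2]$. Then $\|\hat u'\|_2\le\pi B$. On each $Q$,
$$
\sup_Q|\hat u|^2\le B\int_Q|\hat u|^2+2\int_Q|\hat u\hat u'|.
$$
Over a partition of $\mathbb R$ into such intervals, these suprema sum to at most $(1+2\pi)B\le8B$. ∎

### 2.2. Consequences of randomness

In this subsection and the next, fix $\alpha\in(0,1)$, $\delta\in(0,1]$ and an integer $J\ge1$. "Large $n$" means that $n$ exceeds a threshold depending only on the fixed parameters of the statement. Norms and Fourier coefficients of trigonometric polynomials are taken on $[0,1]$.

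Call $0,\dots,n-1$ *sites*. Let $\Lambda$ be a uniformly random set of $M$ sites, where $1\le M\le n^{1-\alpha}$. Localizing the beam in space will blur its frequencies, so we need an enlargement of $\Lambda$. Say that an integer $a$ is *linked* to a site $\lambda$ if $\big||a|-\delta\lambda\big|\le J+1$. Define
$$
\Gamma=\{a\in\mathbb Z:\ a\text{ is linked to some }\lambda\in\Lambda\}.
$$
This set is symmetric and lies in $[-2n,2n]$ for large $n$. Put
$$
q=2(2J+3)/\delta,\qquad K_0=66/\alpha,\qquad K=\lceil qK_0\rceil+1 .
$$
Every integer and every site has at most $q$ links.

For an integer $m\ge1$, a *product of complexity at most $m$* is a function $F=\prod_j(1+iY_j)$ with the following properties. The $Y_j$ are real trigonometric polynomials with disjoint spectra in $[-2n,2n]$. They have at most $m$ terms in total, and $\sum_j\|Y_j\|_\infty^2\le\log n$.

**Lemma 2.2.** *For large $n$, the following statements hold simultaneously with probability at least $1-1/n$.*

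*(a) Every set $A$ of consecutive sites satisfies $|A\cap\Lambda|\le K_0+n^{-\alpha/2}|A|$.*

*(b) Let $m\ge1$ and $1\le r\le n$, and let $x_1,\dots,x_m,d_1,\dots,d_m$ be integers in $[-4n,4n]$. If the set*
$$
\{\pm x_1,\dots,\pm x_m\}+\Big\{\sum_{j=1}^m r_jd_j:\ r_j\in\mathbb Z,\ |r_j|\le r\Big\}
$$
*has at most $n^{\alpha/3}$ elements, then it contains at most $Km$ points of $\Gamma$.*

*(c) For every product $F$ of complexity at most $m$ and every integer $|d|\le n^2$, there is a set $E$ with $|E|\le Km$ and*
$$
\Big(\sum_{a\in\Gamma\setminus E}|\hat F(d-a)|^2\Big)^{1/2}\le n^{-\alpha/7}\|F\|_2 .
$$

*Proof.* Let $A$ be a fixed set of sites, and let $r$ be the least integer exceeding $K_0m+n^{-\alpha/2}|A|$. Any $r$ given sites all lie in $\Lambda$ with probability at most $n^{-\alpha r}$. Hence
$$
\mathbb P(|A\cap\Lambda|\ge r)\le\binom{|A|}{r}n^{-\alpha r}\le(3n^{-\alpha/2})^r\le n^{-\alpha r/3}\le n^{-22m}.
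$$
Suppose that $\mathcal A_m$, $m\ge1$, are deterministic families of at most $n^{20m}$ sets of sites. By a union bound, with probability at least $1-1/n$,
$$
|A\cap\Lambda|\le K_0m+n^{-\alpha/2}|A|\qquad(m\ge1,\ A\in\mathcal A_m).
$$
For a set $A$ of integers, let $A^*$ be the set of sites linked to it. Then $|A^*|\le q|A|$ and $|A\cap\Gamma|\le q|A^*\cap\Lambda|$. Thus $A^*\in\mathcal A_m$ implies
$$
|A\cap\Gamma|\le(K-1)m+n^{-\alpha/3}|A|.\tag{2.3}
$$

We now choose the families. Put the at most $n^2$ intervals of sites in $\mathcal A_1$. This gives (a). Put $A^*$ in $\mathcal A_m$ for each of the at most $n^{5m}$ sets $A$ described in (b). Then (2.3) gives (b).

For (c), round the real and imaginary parts of all coefficients of the $Y_j$ toward zero, to multiples of $n^{-4}$. The polynomials remain real. Their changes in supremum norm sum to at most $10n^{-3}$. Any partial product of rounded or unrounded factors is bounded by $2\sqrt n$, because $|1+iy|\le e^{y^2/2}$. The rounded product $F^\circ$ therefore satisfies $\|F-F^\circ\|_\infty\le1/n$.

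Each term is specified by its frequency, the factor containing it, and its coefficient. Consequently there are at most $n^{12m}$ rounded products. For each $F^\circ$ and $d$, order the integers in $[-2n,2n]$ by decreasing weight $w(a)=|\widehat{F^\circ}(d-a)|^2$, breaking ties by a fixed rule. Put $A^*$ in $\mathcal A_m$ for every initial segment $A$ of this order. This adds at most $n^{16m}$ sets.

Let $E$ consist of the first $Km$ points of $\Gamma$ in this order, or all of $\Gamma$ if there are fewer. By (2.3), an initial segment of length $r$ contains at most $n^{-\alpha/3}r$ points of $\Gamma\setminus E$. Summation by parts gives
$$
\sum_{a\in\Gamma\setminus E}w(a)\le n^{-\alpha/3}\|F^\circ\|_2^2 .
$$
Since $\|F\|_2\ge1$ and $\|F-F^\circ\|_2\le1/n$, this proves (c). ∎

Call $\Lambda$ *regular* if (a), (b) and (c) hold. The next lemma collects the frequently repeated sums of two frequencies into clusters. The size of these clusters does not depend on the tolerance $\tau$, which will be essential.

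**Lemma 2.3.** *Let $0<\tau<1$ and $L=\lceil(K+1)/\tau\rceil$. Let $n$ be large and $\Lambda$ regular. Suppose that $(c_a)_{a\in\Gamma}$ satisfies $\sum|c_a|^2\le1$ and $\max|c_a|^2\le1/(KL^2)$.*

*After removing a symmetric set of at most $KL$ points, one can partition $\Gamma$ into symmetric clusters $\Gamma_1,\Gamma_2,\dots$ of at most $K$ points each, such that*
$$
\sum_{\substack{a+b=\xi\\ a,b\text{ in different clusters}}}|c_b|^2\le\tau\qquad\text{for all }\xi\in\mathbb Z.\tag{2.4}
$$

*Proof.* Given a set $D$ of at most $L$ integers in $[-4n,4n]$, join $a,b\in\Gamma$ when $a+b\in D\cup\{0\}$. The components of this graph are symmetric.

Apply (b) with $m=L$ and $r=KL$; its size condition holds for large $n$. It shows that any $L$ balls of radius $KL$ in the graph contain at most $KL$ vertices altogether. A ball of this radius that is not a whole component has more than $KL$ vertices. Hence any collection of at most $L$ components has at most $KL$ vertices. It follows that fewer than $L$ components have more than $K$ vertices, and that the union of these large components has at most $KL$ points.

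Now let
$$
D_0=\Big\{\xi:\ \sum_{b\in\Gamma\cap(\xi-\Gamma)}|c_b|^2>\tau\Big\}\subset[-4n,4n].
$$
Suppose that $D_0$ contains a set $D$ of $L$ elements. The points $\xi-b\in\Gamma$ with $\xi\in D$ are distinct and lie in the component of $b$. Separating small and large components gives
$$
K+1\le\tau L<\sum_b|c_b|^2\,\#\{\xi\in D:\xi-b\in\Gamma\}\le K+KL\cdot L\max|c_b|^2\le K+1,
$$
a contradiction.

We may therefore take $D=D_0$. Remove the large components and use the others as clusters. The sum in (2.4) is empty if $\xi\in D_0$, and it is at most $\tau$ otherwise. ∎

### 2.3. An $L^1$ inequality for arbitrary coefficients

We use the products $\prod(1+i\omega X_j)$ from the central limit theorems of Salem and Zygmund [9] and McLeish [15]. In those theorems the product has mean one by lacunarity or by a martingale property. Neither is available here.

Instead, we keep a small random sample of the factors, in the spirit of Maurey's empirical method [16]. The sampled product has low complexity, so (c) applies to it. It need not be close to the original product in $L^2$. However, (2.4) shows that the particular Fourier coefficients we need are close. The combination of decoupling and counting is in the tradition of [11].

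We also use the Efron–Stein inequality [17, Theorem 3.1]. For a square integrable function $Y$ of independent variables it states that $\operatorname{Var}Y\le\sum_j\mathbb E\operatorname{Var}_jY$, where $\operatorname{Var}_j$ is the variance in the $j$th variable alone. It extends to complex $Y$ by adding real and imaginary parts.

**Lemma 2.4.** *For $Z\ge1$ and $\varepsilon>0$ there is $\kappa\in(0,\varepsilon]$ such that the following holds for large $n$ and regular $\Lambda$. Let $X(t)=\sum_{a\in\Gamma}c_ae(at)$ be real, with $\|X\|_2\le1$ and $\max|c_a|\le\kappa$.*

*Then $X=X_0+\sum_{j\ge1}X_j$, where the summands are real and have disjoint spectra, $\|X_0\|_\infty\le\varepsilon$, and each $X_j$ with $j\ge1$ has at most $K$ terms. Moreover, for $0\le\omega\le Z$ the product $R=\prod_{j\ge1}(1+i\omega X_j)$ satisfies*
$$
|\widehat{(R-1)}(d)|\le\varepsilon\qquad(|d|\le n^2).
$$

*Proof.* We will choose an integer $h\ge1$, then $\tau$, then $\kappa$. Constants $C$ depend only on $K$ and $Z$. Constants $C_h$ may also depend on $h$.

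Apply Lemma 2.3. Let $X_j$ be the part of $X$ on $\Gamma_j$, and let $X_0$ be the part on the removed set. Then $\|X_0\|_\infty\le KL\kappa$. Number the clusters so that $\sigma_j=\|X_j\|_2$ is nonincreasing for $j\ge1$, adding empty clusters if necessary. Note that $\|X_j\|_\infty\le\sqrt K\sigma_j$.

For $0\le l\le\log_2(4n+1)$ put
$$
\mathcal B_l=\{j:2^l\le j<2^{l+1}\},\qquad \gamma_l=2^{l/2}\sigma_{2^l},\qquad R_l=\prod_{1\le j<2^l}(1+i\omega X_j).
$$
For the last $l$ we set $R_{l+1}=R$. By monotonicity, $\sum_{j\in\mathcal B_l}\sigma_j^2\le\gamma_l^2$ and $\sum_l\gamma_l^2\le2$.

For real numbers $y_j$ with $s=\sum y_j^2$, comparison with $\prod e^{iy_j}$ gives
$$
\Big|\prod(1+iy_j)\Big|\le e^{s/2},\qquad \Big|\prod(1+iy_j)-1\Big|\le\Big|\sum y_j\Big|+se^{s/2}.
$$
The $X_j$ are orthogonal. Hence every product $\Pi=\prod_{j\in S}(1+i\theta_jX_j)$ with $0\le\theta_j\le2Z$ satisfies
$$
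\|\Pi\|_\infty\le C,\qquad\|\Pi-1\|_2^2\le C\sum_{j\in S}\sigma_j^2.\tag{2.5}
$$
The same holds with $C_h$ if $0\le\theta_j\le2^{h+1}Z$. For large $n$ all these products meet the condition $\sum\|Y_j\|_\infty^2\le\log n$.

Fix $\omega$ and $d$.

*Step 1: decoupling.* By (2.5), $\|R_h-1\|_2\le C_h\kappa$. For $l\ge h$, let $U$ be a uniformly random subset of $\mathcal B_l$. Differentiating $\prod_{j\in\mathcal B_l}(1+iu\omega X_j)$ in $u$ gives
$$
R_{l+1}-R_l=2i\omega\int_0^1\mathbb E_U\Big[\Big(\sum_{j\in U}X_j\Big)\,R_l\prod_{j\in\mathcal B_l\setminus U}(1+2iu\omega X_j)\Big]du .
$$
Choose $u$ and $U=U_l$ to maximize the modulus of the $d$th Fourier coefficient of the bracket. Write
$$
A_l=\bigcup_{j\in U_l}\Gamma_j,\qquad 
F_l=R_l\prod_{j\in\mathcal B_l\setminus U_l}(1+2iu\omega X_j)=\prod_{1\le j<2^{l+1}}(1+i\theta_jX_j).
$$
Here the numbers $\theta_j\in[0,2Z]$ depend on $l$ and vanish on $U_l$. The sets $A_l$ are disjoint, and $|A_l|\le K2^l$. Since $|c_a|\le2^{-l/2}\gamma_l$ on $A_l$,
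$$
|\widehat{(R-1)}(d)|\le C_h\kappa+2Z\sum_{l\ge h}\gamma_l\,2^{-l/2}\sum_{a\in A_l}|\hat F_l(d-a)|.\tag{2.6}
$$

*Step 2: small sets contribute little.* We claim that every $E\subset A_l$ satisfies
$$
\sum_{a\in E}|\hat F_l(d-a)|\le1+C\sum_{r=0}^l\gamma_r\min(|E|,2^r)^{1/2}+2^{l/2}n^{-\alpha/8}.\tag{2.7}
$$
Write $F_l=1+\sum_{r=0}^lD_r$, where $D_r=R_{r+1}-R_r$ for $r<l$ and $D_l=F_l-R_l$. By (2.5), $\|D_r\|_2\le C\gamma_r$.

Each $D_r$ is a difference of two products of complexity at most $K2^{r+1}$, both bounded by $C$. By (c), there is a set $E_r$ of at most $C2^r$ points such that $a\mapsto\hat D_r(d-a)$ has $\ell^2$ norm at most $Cn^{-\alpha/7}$ on $\Gamma\setminus E_r$. Apply the Cauchy–Schwarz inequality on $E\cap E_r$ and on $E\setminus E_r$. Summing over the $O(\log n)$ values of $r$ proves (2.7).

*Step 3: sampling the factors.* Put $p=2^{-h}$ and $\mathcal N_l=\{j:2^{l-h}\le j<2^{l+1}\}$. Let $\chi_j$ be independent Bernoulli variables of mean $p$, and set
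$$
T_l=R_{l-h}\prod_{j\in\mathcal N_l}\big(1+ip^{-1}\chi_j\theta_jX_j\big),\qquad
\Delta_l^2=\sum_{a\in A_l}\operatorname{Var}\hat T_l(d-a).
$$
Then $\mathbb ET_l=F_l$ and $\|T_l\|_\infty\le C_h$. The complexity of $T_l$ is at most $K(2^{l-h}+\sum\chi_j)$, which has mean at most $3K2^{l-h}$.

By (c) there is a random set $E\subset A_l$ with $\mathbb E|E|\le C2^{l-h}$ such that $\hat T_l(d-\cdot)$ has $\ell^2$ norm at most $C_hn^{-\alpha/7}$ on $A_l\setminus E$. On $E$ use (2.7). On $A_l\setminus E$ write $F_l=T_l+(F_l-T_l)$ and use the Cauchy–Schwarz inequality. Take expectations, using the concavity of $x\mapsto\min(x,2^r)^{1/2}$. For large $n$ this gives
$$
2^{-l/2}\sum_{a\in A_l}|\hat F_l(d-a)|\le2^{-l/2}+C\sum_{r=0}^l\gamma_r2^{-\max(h,l-r)/2}+C\Delta_l+2n^{-\alpha/8}.
$$
We have $\sum_{m\ge0}2^{-\max(h,m)/2}\le(h+4)2^{-h/2}$ and $\sum\gamma_l^2\le2$. Substituting in (2.6) and using Young's convolution inequality, we obtain
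$$
|\widehat{(R-1)}(d)|\le C_h\kappa+Ch2^{-h/2}+C\Big(\sum_{l\ge h}\Delta_l^2\Big)^{1/2}+Cn^{-\alpha/8}\log n.\tag{2.8}
$$

*Step 4: the variance.* Let $H_j$ be $T_l$ with the $j$th factor omitted. Then
$$
\operatorname{Var}_j\hat T_l(d-a)=\theta_j^2\frac{1-p}{p}\,|\widehat{X_jH_j}(d-a)|^2
\le K\theta_j^2\frac{1-p}{p}\sum_{b\in\Gamma_j}|c_b|^2|\hat H_j(d-a-b)|^2 .
$$
The function $H_j$ is independent of $\chi_j$ and equals $T_l$ when $\chi_j=0$. Thus $(1-p)\mathbb E|\hat H_j(\xi)|^2\le\mathbb E|\hat T_l(\xi)|^2$ for every $\xi$. The Efron–Stein inequality yields
$$
\Delta_l^2\le C_h\,\mathbb E\,Q_l(T_l),\qquad Q_l(F)=\sum_\xi\rho_l(\xi)|\hat F(d-\xi)|^2 .
$$
Here $\rho_l(\xi)$ is the sum of $|c_b|^2$ over pairs with $a+b=\xi$, $a\in A_l$ and $b\in\bigcup_{j\in\mathcal N_l\setminus U_l}\Gamma_j$.

In every such pair, $a$ and $b$ lie in different clusters. No pair occurs for two values of $l$. With $s_l=\sum_{j\in\mathcal N_l}\sigma_j^2$, we therefore have
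$$
\sum_l\rho_l(\xi)\le\tau,\qquad\rho_l(\xi)\le s_l,\qquad\sum_ls_l\le h+1,\tag{2.9}
$$
where the first inequality is (2.4).

At most $(h+1)/\sqrt\tau$ indices have $s_l>\sqrt\tau$. For each of them $Q_l(T_l)\le C_h\tau$, so together they contribute at most $C_h\sqrt\tau$.

For the other indices, (2.5) gives $\|T_l-R_{l-h}\|_2^2\le C_h\sqrt\tau$. Divide $[0,1]$ into at most $2/\sqrt\tau$ intervals of length at most $\sqrt\tau$. For each interval that contains a partial sum $\sum_{1\le j<2^r}\sigma_j^2$, select one corresponding $R_r$. Call the resulting family $\mathcal R$. By (2.5), every $R_{l-h}$ is within squared $L^2$ distance $C\sqrt\tau$ of a member of $\mathcal R$. Hence
$$
Q_l(T_l)\le2\sum_{F\in\mathcal R}Q_l(F)+C_h\sqrt\tau\,s_l .
$$
By (2.9), the right side sums over $l$ to at most $C\tau|\mathcal R|+C_h\sqrt\tau$. We conclude that $\sum_l\Delta_l^2\le C_h\sqrt\tau$.

Inequality (2.8) now becomes
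$$
|\widehat{(R-1)}(d)|\le Ch2^{-h/2}+C_h(\tau^{1/4}+\kappa)+Cn^{-\alpha/8}\log n .
$$
Choose $h$ large and then $\tau$ small. Next choose $\kappa$ small, with $KL\kappa\le\min(\varepsilon,1)$, so that Lemma 2.3 applies. Finally take $n$ large. ∎

**Theorem 2.5.** *For every $\varepsilon>0$ there is $C_1$ such that, for large $n$ and regular $\Lambda$, every trigonometric polynomial $P$ with spectrum in $\Gamma$ satisfies*
$$
\|P\|_1\le\Big(\frac{\sqrt\pi}{2}+\varepsilon\Big)\|P\|_2+C_1\max_a|\hat P(a)|.
$$

*Proof.* Assume $\|P\|_2=1$, and let $Z=\max(1,4/\varepsilon)$. Take $\kappa$ from Lemma 2.4 with a small tolerance $\varepsilon_1$, to be chosen in terms of $K$ and $Z$. Set $C_1=1/\kappa$. Since $\|P\|_1\le1$, we may assume $\max|\hat P|\le\kappa$.

Apply the lemma to $X=\operatorname{Re}(e^{i\vartheta}P)$, and put $V=\sum_{j\ge1}X_j^2$. We have $\sum_{j\ge1}|X_j|^3\le K^2\varepsilon_1$. The expansion $1+iy=\exp(iy+y^2/2+O(|y|^3))$ gives
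$$
\big\|e^{i\omega X}-Re^{-\omega^2V/2}\big\|_\infty\le C\varepsilon_1\qquad(0\le\omega\le Z).
$$

The polynomial $V$ has degree at most $4n$, and $\sum|\hat V|\le K$. A Taylor polynomial of the exponential, of fixed order, therefore approximates $e^{-\omega^2V/2}$ uniformly within $\varepsilon_1$. As a trigonometric polynomial it has degree at most $n^2$, and its coefficients have absolute sum at most $e^{KZ^2/2}$. Lemma 2.4 and (2.5) give $|\int(R-1)e^{-\omega^2V/2}|\le C\varepsilon_1$. By Jensen's inequality,
$$
\int_0^1\cos(\omega X)\ge\int_0^1e^{-\omega^2V/2}-C\varepsilon_1\ge e^{-\omega^2\|X\|_2^2/2}-C\varepsilon_1 .
$$
Choose $\varepsilon_1$ so that $C\varepsilon_1\le Z^{-2}$. The mean of $\|X\|_2^2$ over uniform $\vartheta$ is $1/2$. A second use of Jensen's inequality gives
$$
\mathbb E_\vartheta\int_0^1\cos(\omega X)\ge e^{-\omega^2/4}-Z^{-2}\qquad(0\le\omega\le Z).\tag{2.10}
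$$

Since $\mathbb E_\vartheta|X|=2|P|/\pi$ and $\int_0^\infty(1-\cos\omega x)\,\omega^{-2}d\omega=\pi|x|/2$,
$$
\|P\|_1=\int_0^\infty\Big(1-\mathbb E_\vartheta\int_0^1\cos(\omega X)\Big)\frac{d\omega}{\omega^2}.
$$
The ranges $\omega<1/Z$ and $\omega>Z$ contribute at most $1/(4Z)$ and $2/Z$. Using (2.10) on the remaining range, we get
$$
\|P\|_1\le\int_0^\infty\frac{1-e^{-\omega^2/4}}{\omega^2}\,d\omega+\frac4Z=\frac{\sqrt\pi}2+\frac4Z .\qquad∎
$$

### 2.4. The lower bound for beam shaping

The *cell* of a site $\lambda$ is the interval $[\lambda/n,(\lambda+1)/n)$.

**Theorem 2.6 (Main theorem).** *Fix an input shape $g$, $\alpha\in(0,1)$ and $\varepsilon>0$. There are constants $C$ and $n_0$ such that, if $n\ge n_0$ and $1\le M\le n^{1-\alpha}$, all but a proportion $1/n$ of the sets $\Lambda$ of $M$ sites have the following property.*

*Let $G$ be any target that vanishes outside the cells of $\Lambda$, and let $\mu$ be the largest integral of $G^2$ over one cell. Then, for every $\beta>0$,*
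$$
\mathcal E(g_B,G)^2\ \ge\ \max\left\{2-2\sqrt{\frac{\beta M}{\pi n}},\ \ 2-\sqrt\pi-\varepsilon-C\sqrt{\frac{\mu\beta}{n}}\right\}.
$$

*Proof.* The first bound follows from (2.2) and Lemma 2.1.

For the second, put $t_0=1/(32(K_0+2))$, which depends only on $\alpha$. Choose $\delta\in(0,1]$ so that $\|g(\cdot+t)-g\|_2\le\varepsilon$ for $|t|\le\delta/t_0$. Choose an integer $J\ge\varepsilon^{-2}$. By Lemma 2.2 it suffices to treat sets $\Lambda$ that are regular for these parameters.

An interval of length $1/B$ meets at most $n/B+2$ cells. Property (a) and Lemma 2.1 give
$$
\eta(g_B,G)^2\le8(K_0+2)\frac Bn+8n^{-\alpha/2}.\tag{2.11}
$$
If $B\le t_0n$, the right side is less than $\pi/4$ for large $n$, and the theorem follows.

Suppose that $B>t_0n$, and set $\ell=\delta n$. Then
$$
\|g_B(\cdot+t)-g_B\|_2\le\varepsilon\qquad(|t|\le\ell).\tag{2.12}
$$
Let $|\hat v|=G$. For $y\in\mathbb R$ consider the window $v_y(t)=v(y+\ell t)$, $0\le t\le1$. Its Fourier coefficients are
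$$
\widehat{v_y}(a)=\int\hat v(\xi)\,e(y\xi)\,\Psi(\ell\xi-a)\,d\xi,\qquad\Psi(x)=\int_0^1e(xt)\,dt .
$$
Define the coefficients of $P_y$ by restricting this integral to $|\ell\xi-a|\le J$. This range meets only cells whose sites are linked to $a$. There are at most $q$ of them, and the integral of $G$ over each is at most $\sqrt{\mu/n}$. Thus $P_y$ has spectrum in $\Gamma$, and
$$
\max_a|\widehat{P_y}(a)|\le q\sqrt{\mu/n}.
$$

For every $x$ we have $\sum_a|\Psi(x-a)|^2=1$. Since $|\Psi(x)|\le1/(\pi|x|)$, the terms with $|x-a|>J$ sum to at most $1/J$. Plancherel's theorem in $y$ therefore gives
$$
\int\|P_y\|_2^2\,dy\le1,\qquad\int\|v_y-P_y\|_2^2\,dy\le\varepsilon^2 .
$$
Using (2.12), the Cauchy–Schwarz inequality and Theorem 2.5, we find
$$
\begin{aligned}
\int g_B|v|&=\int_{\mathbb R}\int_0^1g_B(y+\ell t)\,|v_y(t)|\,dt\,dy\\
&\le2\varepsilon+\int g_B(y)\,\|P_y\|_1\,dy\\
&\le\frac{\sqrt\pi}2+3\varepsilon+C_1q\sqrt{\mu/n}\,\|g_B\|_1 .
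\end{aligned}
$$
Finally $\|g_B\|_1\le\sqrt B$. Take the supremum over $v$, apply (2.2), and replace $\varepsilon$ by $\varepsilon/6$. ∎

In [1] the support of the target is the whole interval. By (2.1), one may add an arbitrarily faint smooth background to our targets at an arbitrarily small cost in the bound.

## 3. Stationary phase and random phase constructions

### 3.1. A single chirp

For flat profiles the stationary phase design of [1, 2] is a quadratic phase. We record the standard estimate of its error.

**Lemma 3.1.** *Let $Q,Q'$ be intervals and let $a,b>0$ satisfy $a^2|Q|=b^2|Q'|$. Then $\mathcal E(a1_Q,b1_{Q'})^2\le2ab$.*

*Proof.* By translation, dilation and homogeneity, assume that $Q=[0,1]$, $a=1$, $Q'=[0,A]$ and $b=A^{-1/2}$. Take $u(x)=1_Q(x)e(Ax^2/2)$. Completing the square gives $\sqrt A\,|\hat u(Ay)|=|S1_Q(y)|$, where $S$ is the Fourier multiplier $e(-\xi^2/(2A))$. Hence
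$$
\mathcal E^2\le\|S1_Q-1_Q\|_2^2\le\int\min\Big(4,\frac{\pi^2\xi^4}{A^2}\Big)\frac{d\xi}{\pi^2\xi^2}\le2A^{-1/2},
$$
as one sees by splitting the integral at $|\xi|=\sqrt A$. ∎

### 3.2. Targets with many steps

A target with many steps can be produced in two ways. One can give each step its own part of the aperture, or let all steps share the whole aperture.

**Theorem 3.2.** *Consider a sequence of values of $B$ and of targets*
$$
G=\sum_{j=1}^N\sqrt{m_j/w}\;1_{[\xi_j,\xi_j+w)},\qquad\sum_jm_j=1,
$$
*with disjoint steps.*

1. *If $Bw/N\to\infty$, then $\mathcal E(g_B,G)\to0$.*
2. *If $Bw\to\infty$ and $\max m_j\to0$, then $\limsup\mathcal E(g_B,G)^2\le2-\sqrt\pi$.*

*Proof.* For item 1, Lipschitz continuity allows us to assume that $g$ is a step function, say with $r$ steps. Cut the steps of $g_B$ and of $G$ at equal values of cumulative energy. This pairs intervals of equal energy on which the two profiles are constant. Each step of $G$ is cut into at most $r$ pieces.

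For the $\iota$th pair choose nearly optimal $u_\iota,v_\iota$ in (2.1). With independent random signs $\zeta_\iota$, set $u=\sum\zeta_\iota u_\iota$ and $v=\sum\zeta_\iota v_\iota$. Then $|u|=g_B$, $|\hat v|=G$ and $\mathbb E\|u-v\|_2^2=\sum\|u_\iota-v_\iota\|_2^2$. Lemma 3.1 gives
$$
\mathcal E^2\le2r\|g\|_\infty B^{-1/2}\sum_j\sqrt{m_j/w}\le2r\|g\|_\infty\sqrt{\frac N{Bw}}\to0 .
$$

For item 2, apply item 1 with $N=1$. It provides $v_0$ with $|\hat v_0|=w^{-1/2}1_{[0,w)}$ and $\int g_B|v_0|\to1$. Let the $\zeta_j$ now be independent and uniform on the unit circle, and put
$$
v(x)=v_0(x)\sum_j\sqrt{m_j}\,\zeta_j\,e(\xi_jx).\tag{3.1}
$$
Then $|\hat v|=G$. The law of the sum does not depend on $x$, and it tends to the standard complex Gaussian law by Lindeberg's theorem. Its second moment is one, so its mean modulus tends to $\sqrt\pi/2$. Thus $\mathbb E\int g_B|v|\to\sqrt\pi/2$, and (2.2) completes the proof. ∎

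**Remark 3.3.** Energy concentration estimates cannot prove Theorem 2.6. Suppose only that $Bw\to\infty$. By item 1 there is $u_0$ with $|u_0|=g_B$ that produces a single step with vanishing error. Put $u_j(x)=u_0(x)e(\xi_jx)$. Then
$$
\Big\|\sum_jm_j|\hat u_j|^2-G^2\Big\|_1\to0 .
$$
So every bound $\int_S|\hat u|^2\le c$ that holds for all phases is satisfied by the target itself, up to $o(1)$. The same is true with input and target interchanged, because (3.1) gives $\|\mathbb E|v|^2-g_B^2\|_1\to0$.

**Remark 3.4.** Some sets $\Lambda$ must be excluded from Theorem 2.6. Newman [18] constructed unimodular $a_j$ with $\|\sum_{j\le N}a_je(jt)\|_1/\sqrt N\to1$. Suppose that the $\xi_j$ form an arithmetic progression and $m_j=1/N$. Use $\zeta_j=a_je(jt)$ in (3.1), with $t$ uniform on $[0,1]$. The same proof gives $\mathcal E\to0$ as soon as $Bw\to\infty$ and $N\to\infty$.

## 4. Applications

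### 4.1. Arrays of spots

Fix a nonnegative $\psi\in C_0^\infty(0,1)$ with $\|\psi\|_2=1$. For a set $\Lambda$ of $M$ sites define
$$
G_\Lambda(\xi)=\sqrt{\frac nM}\sum_{\lambda\in\Lambda}\psi(n\xi-\lambda).
$$

**Theorem 4.1.** *Fix $g$, $\psi$ and $\alpha\in(0,1)$. Let $n\to\infty$ with $1\le M\le n^{1-\alpha}$, and let $\Lambda$ be uniformly random. Then, in probability,*
$$
\mathcal E(g_B,G_\Lambda)^2\longrightarrow
\begin{cases}
2,&\beta\ll n,\\
2-\sqrt\pi,&n\ll\beta\ll Mn,\\
0,&\beta\gg Mn.
\end{cases}
$$

*Proof.* The first case follows from (2.11), since $\eta\ge0$. The lower bound in the second case is Theorem 2.6 with $\mu=1/M$.

For the upper bounds, approximate $\psi$ by a nonnegative unit step function with $r$ equal steps. This changes $G_\Lambda$ and $\psi$ by the same $L^2$ distance. The new target has $N=rM$, $w=1/(rn)$ and $\max m_j\le1/M$. In the second case $M\to\infty$, so item 2 of Theorem 3.2 applies. In the third case item 1 applies. Now let $r\to\infty$. ∎

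### 4.2. Arbitrary oscillatory patterns

The norm $\|G'\|_2$ measures the number of features that fit across the target. Define the worst squared error at resolution $\nu$ by
$$
\mathcal W(\beta,\nu)=\sup\big\{\mathcal E(g_B,G)^2:\ G\in C_0^\infty(0,1),\ G\ge0,\ \|G\|_2=1,\ \|G'\|_2\le\nu\big\}.
$$

**Theorem 4.2.** *Fix $g$ and $\varepsilon>0$. As $\beta,\nu\to\infty$,*
$$
\mathcal W(\beta,\nu)\longrightarrow
\begin{cases}
2,&\nu\gg\beta,\\
2-\sqrt\pi,&\beta^{1/2+\varepsilon}\le\nu\ll\beta,\\
0,&\nu\ll\beta^{1/2}.
\end{cases}
$$

*Proof.* For the lower bounds take $n=\lfloor\nu/\|\psi'\|_2\rfloor$, so that $\|G_\Lambda'\|_2\le\nu$. Choose $\alpha\in(0,1)$ with $(\frac12+\varepsilon)(2-\alpha)>1$, and take $M=\lfloor n^{1-\alpha}\rfloor$. In the first case $\beta\ll n$, and in the second $n\ll\beta\ll Mn$. Theorem 4.1 supplies the required targets.

For the upper bounds, note first that $\mathcal W\le2$ by (2.2). Let $G$ be any admissible target. Average it on $N$ equal intervals, where $N\gg\nu$, and normalize the result. By Poincaré's inequality this changes $G$ by at most $2\nu/N$ in $L^2$. Since $\|G\|_\infty^2\le\|G\|_2\|G'\|_2\le\nu$, every step has energy $O(\nu/N)$.

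In the second case choose $\nu\ll N\ll\beta$ and apply item 2 of Theorem 3.2 with $w=1/N$. In the third case choose $\nu\ll N\ll\sqrt\beta$ and apply item 1. These conclusions hold for every sequence of admissible targets, and hence for the supremum. ∎

## 5. Summary and discussion

The bound (1.1) identifies $\beta$ as the parameter that decides whether a beam can be shaped at all. For finely structured targets, Theorem 2.6 adds a second and much more restrictive condition. A typical sparse array has three regimes.

1. For $\beta\ll n$ the spots cannot be resolved. The uncertainty principle gives the correct limit.
2. For $n\ll\beta\ll Mn$ each spot can be produced accurately on its own, but the array cannot. The optimal relative error tends to $\sqrt{2-\sqrt\pi}\approx0.477$, and the optimal squared overlap $\eta^2$ tends to $\pi/4$. No algorithm improves asymptotically on random superposition.
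3. For $\beta\gg Mn$ each spot can be given its own part of the aperture. The stationary phase construction then has vanishing error, so it succeeds at the smallest possible order of $\beta$.

Theorem 4.2 has a simple reading on the optical axis. When $W_T\ll z_d$, the diffraction length is of order $W_T/\beta$. The finest scale on which an arbitrary profile can be prescribed is $W_T\beta^{-1/2+o(1)}$. Up to the factor $\beta^{o(1)}$, this is the geometric mean of the diffraction length and the length of the target.

Several questions remain. The constants $C$ and $n_0$ produced by the proof are large, so the new bound describes scaling and is not a numerical design rule for moderate $\beta$. We have not determined the limiting error when $\beta$ is comparable to $n$ or to $Mn$, nor the limit of $\mathcal W$ in the window $\sqrt\beta\lesssim\nu\le\beta^{1/2+o(1)}$. The proof also does not cover random patterns that fill a fixed positive fraction of the cells.
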